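# How many subgroup means replace an external study in a marginal model?

Claude

*Autonomous unpublished manuscript*

**Summary**

Subgroup means from an external study improve the estimation of a marginal model. This paper determines what the best partition into $K$ subgroups can achieve when the external sample size $N$ is much larger than the internal size $n$. The limiting minimax risk is a step function of $\log K/\log(N/n)$. Given an accurate enough pilot value, if $(N/n)^{r/2}\ll K\ll (N/n)^{(r+1)/2}$, the best table is worth exactly as much as the external records with each response vector reduced to its best $r$ linear combinations. With $p$ coefficients, $q$ measurements per subject and a design of full rank, the table can replace the complete records if and only if $K\gg (N/n)^{\min(p,q)/2}$. At the other extreme, $p$ subgroups cannot improve the rate $n^{-1/2}$, whereas $p+1$ give the rate $(nN)^{-1/4}$. For the linear model, the thresholds are obtained for every accuracy of the pilot.

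*Key words:* Auxiliary information; Longitudinal data; Marginal model; Minimax risk; Optimal partition; Semiparametric efficiency.

## 1 Introduction

Marginal models for longitudinal data are usually fitted by generalized estimating equations (Liang and Zeger, 1986) or by quadratic inference functions (QIF; Qu et al., 2000). He et al. (2018) supplemented QIF with the means of the response vector over a partition of the covariate space. They treated the partition as fixed and the means as exact. In their numerical work, four subgroups did better than two, and different groupings gave different standard errors. In their application, however, the means came from a finite sample, which must limit the gain. We ask how many subgroups it takes to reach that limit, and what can be achieved with fewer.

The use of cell means as moment restrictions goes back to Imbens and Lancaster (1994), and the study of efficiency loss from grouping to Prais and Aitchison (1954). Zhang et al. (2020) allowed for sampling error in external summaries. The closest theory is that of Hu et al. (2022), who derived the semiparametric bound for a given finite list of summaries when $N/n$ has a finite positive limit. Huang et al. (2026) compared several types of subgroup summary in the same regime. All these gains are constant factors at the rate $n^{-1/2}$. Chen (2026) obtained the rate $N^{-1/2}$ for some parameters of exponential families, using individual auxiliary records.

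In this paper $N/n\to\infty$, the number of subgroups grows at an arbitrary rate, and we optimize over all measurable partitions and all estimators. We obtain the exact limiting risk between consecutive thresholds and show that the thresholds are sharp. The intermediate steps arise only for a multivariate response. The lower bounds persist even if the external study releases every individual response with its subgroup label.

Section 2 gives the estimator and the theorems. Section 3 works out an example, and Section 4 discusses the scope of the results. Conditions and proofs are in the Appendix.

## 2 Main Results

### 2.1 Marginal Model and Auxiliary Information

Let $Y\in\mathbb R^q$ be the response and $X$ the $q\times p$ covariate matrix. The model is

$$E(Y\mid X)=\mu(X,\beta),\qquad \mu(x,b)=h^{-1}(xb),\tag{1}$$

where the inverse link acts coordinatewise. We condition on the whole of $X$, as in the auxiliary equations of He et al. (2018). Any variance function is regarded as a working assumption. Write $D(x,b)=\partial\mu(x,b)/\partial b^T$, and let $|\cdot|$ be the Euclidean or Frobenius norm.

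We observe an i.i.d. sample $(X_i,Y_i)$, $i\le n$. An external study has an independent sample $(X_i',Y_i')$, $i\le N$, from the same law. For a partition $\Omega_1,\dots,\Omega_K$ of the covariate space, it reports the size $N_k$ and the mean response $\hat\phi_k$ of each subgroup. Put $\rho=N/n$.

The partition may be designed around a pilot value $\beta_0$ that is within $\eta=\eta_n$ of $\beta$. We treat two cases.

- **Case A.** The link is arbitrary and $\eta=O(\rho^{-1/2})$.
- **Case B.** The link is the identity, $\beta_0\neq0$ and $\eta\le1$.

The thresholds will be the powers of

$$\kappa=\rho^{1/2}(1+\eta\rho^{1/2})^{p-1}.$$

Thus $\kappa\asymp\rho^{1/2}$ in Case A, and $\kappa\asymp\rho^{p/2}$ when $\eta$ is constant.

Fix a law $P_0$ satisfying (1) with parameter $\beta_0$. Expectations without a subscript refer to $P_0$. Let $\mathcal F(\eta,\epsilon)$ consist of the pairs $(P,\beta)$ that satisfy (1), $|\beta-\beta_0|\le\eta$ and $|dP/dP_0-1|\le\epsilon$. For an $m\times p$ matrix $L$ of rank $m$, define the local minimax risk

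$$\mathcal R_n(K,\epsilon)=\inf_{\text{partitions}}\ \inf_{\hat\theta}\ \sup_{\mathcal F(\eta,\epsilon)}E_P|\hat\theta-L\beta|^2 .$$

The partitions have at most $K=K_n$ subgroups, and $\hat\theta$ uses the internal sample and the table. Set

$$\underline R=\lim_{\epsilon\downarrow0}\liminf_{n}N\mathcal R_n(K,\epsilon),\qquad \overline R=\lim_{\epsilon\downarrow0}\limsup_{n}N\mathcal R_n(K,\epsilon).$$

### 2.2 Partition and Estimator

Let $A(x)$ be a fixed $p\times q$ weight matrix that takes finitely many values, each of rank at most $r$. Let $\delta=\delta_n\to0$. Two points belong to the same subgroup if $A$ has the same value at both and the following vectors fall in the same grid cubes of the column space of that value.

- In Case A, use $A\mu(x,\beta_0)$ with side $\delta\rho^{-1/2}$, and each column of $AD(x,\beta_0)$ with side $\delta$.
- In Case B, take an orthonormal basis $z_1=\beta_0/|\beta_0|,z_2,\dots,z_p$. Use $Axz_1$ with side $\delta\rho^{-1/2}$, and $Axz_2,\dots,Axz_p$ with side $\delta/(1+\eta\rho^{1/2})$.

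There are $O(\delta^{-r(p+1)}\kappa^r)$ subgroups. Since $\delta$ may decrease arbitrarily slowly, the construction is available whenever $K/\kappa^r\to\infty$.

Choose $x_k\in\Omega_k$, put $A_k=A(x_k)$, and define

$$e(x,b)=A_k\{\mu(x,b)-\mu(x_k,b)\}\quad\text{for }x\in\Omega_k,$$

$$G(b)=\sum_k\frac{N_k}{N}A_k\{\hat\phi_k-\mu(x_k,b)\}-\frac1n\sum_{i=1}^ne(X_i,b).\tag{2}$$

Let $\mathcal B$ be the closed ball of radius $\eta+N^{-1/8}$ about $\beta_0$. The estimator $\hat\beta$ is the root of $G$ in $\mathcal B$ if there is exactly one, and is $\beta_0$ otherwise.

The correction in (2) follows the difference estimator of survey sampling (Cassel et al., 1976). Replacing $N_k/N$ by the internal frequencies would give a linear combination of the auxiliary equations of He et al. (2018). With the external frequencies, subgroups need not contain any internal subject.

### 2.3 Large sample properties

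Write $\Gamma_P=E_P\{A(X)D(X,\beta)\}$.

**Theorem 1.** *Assume Conditions C1 and C4, in Case A or B. Uniformly over all $(P,\beta)$ satisfying (1) for which $|\beta-\beta_0|\le\eta$ and $E_P|Y|^4+|\Gamma_P^{-1}|$ is at most a given constant,*

$$N\,E_P\Big|\hat\beta-\beta-\Gamma_P^{-1}\frac1N\sum_{i=1}^NA(X_i')\{Y_i'-\mu(X_i',\beta)\}\Big|^2\longrightarrow0 .$$

Hence $\hat\beta$ has the same normal limit as if the estimating equation with weight $A$ had been solved on the external records.

The proof is uniform over $\beta_0$ in a small neighbourhood. The pilot may therefore be computed from one half of the internal sample, with the other half used in (2). If $N=o(n^2)$, a root-$n$ consistent pilot is within $\rho^{-1/2}$ of $\beta$ with probability tending to one, so the normal limit in Case A is retained.

To describe the optimal risk, put $D_0(x)=D(x,\beta_0)$, $\Sigma(x)=\operatorname{Var}(Y\mid X=x)$ and $J=E(D_0^T\Sigma^{-1}D_0)$. For a $p\times m$ matrix $B$, let $s_1(B)\ge\dots\ge s_q(B)$ be the singular values of the random matrix $\Sigma^{-1/2}D_0B$, padded with zeros. Define

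$$f_r(B)=2\operatorname{tr}(LB)-\sum_{j\le r}Es_j^2(B),\qquad R_r=\sup_Bf_r(B).$$

Then $R_0=\infty$, and $R_q=\operatorname{tr}(LJ^{-1}L^T)$ is the bound of Chamberlain (1987) for the complete records. Let $r^*$ be the essential supremum of the rank of $D_0(X)J^{-1}L^T$. If $X$ has a density and the link is the identity, then $r^*=\min(m,q)$. For any link, $r^*=\min(p,q)$ if $L=I_p$ and $D_0(X)$ has full rank with positive probability.

**Proposition 1.** *Under C1, C2 and C5, $R_0>R_1>\dots>R_{r^*}=\dots=R_q$. Moreover, for $1\le r\le q$,*

$$R_r=\inf_U\operatorname{tr}\{LJ(U)^{-1}L^T\},\qquad J(U)=E\{D_0^TU(U^T\Sigma U)^{-1}U^TD_0\}.$$

*The infimum is over finite-valued $q\times r$ matrix functions $U(x)$ with orthonormal columns and nonsingular $J(U)$.*

The matrix $J(U)$ is the information in $X$ and $U(X)^TY$. So $R_r$ is the bound for external records in which only the best $r$ linear combinations of each response are kept.

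**Theorem 2.** *Assume C1–C5, in Case A or B.*

1. *If $1\le r\le q$ and $K/\kappa^r\to\infty$, then $\overline R\le R_r$.*
2. *If $0\le r<q$ and $K/\kappa^{r+1}\to0$, then $\underline R\ge R_r$. For every $K$, $\underline R\ge R_q$.*
3. *If $\eta\to0$, $1\le r\le r^*$ and $K=O(\kappa^r)$, then $\underline R>R_r$.*

*The lower bounds also hold for estimators that observe every $Y_i'$ and the subgroup containing $X_i'$.*

In particular,

$$\underline R=\overline R=R_r\qquad\text{whenever }\kappa^r\ll K\ll\kappa^{r+1}.$$

Within this range, even a polynomial increase in $K$ brings no first-order gain. When $\eta\to0$, applying part 3 along subsequences shows that $\overline R=R_q$ if and only if $K/\kappa^{r^*}\to\infty$.

The last theorem gives the rate below the first threshold.

**Theorem 3.** *Assume C1–C5 in Case A, and let $L=I_p$. For each sufficiently small $\epsilon$ and all large $n$, uniformly in $K$,*

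$$\mathcal R_n(K,\epsilon)\asymp\begin{cases}\min\{\eta^2,\ n^{-1}\},&1\le K\le p,\\[2pt]\min\{\eta^2,\ K^{-1}(nN)^{-1/2}\},&p<K\le\rho^{1/2}.\end{cases}$$

The term $\eta^2$ is the risk of reporting the pilot. It plays no role if $\eta=\rho^{-1/2}$ and $N=o(n^2)$. The second rate is attained by at most $K-1$ thin subgroups and one remainder, and each thin subgroup is worth about $(nN)^{1/2}$ subjects.

## 3 An Example

Take $q=3$, $p=2$ and $\beta_0=(0.5,-0.5)^T$, the values simulated by He et al. (2018). To obtain a closed form, let $X$ be uniform on the unit ball of $3\times2$ matrices, $Y\mid X\sim N(X\beta_0,I_3)$ and $L=I_2$. Then $r^*=2$.

Each $f_r$ is concave and invariant under $B\mapsto O^TBO$ for orthogonal $O$, so it is maximized at a multiple of $I_2$. Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $X^TX$. Then $R_1=4/E\lambda_1$ and $R_2=4/E(\lambda_1+\lambda_2)$.

By spherical symmetry, $R_2/R_1$ may be computed with a standard Gaussian $X$. In that case $u=\lambda_1-\lambda_2$ and $v=\lambda_2$ have joint density proportional to $ue^{-u/2}e^{-v}$. Hence $E\lambda_1=5$ and $E\lambda_2=1$, and Theorem 2 gives Table 1.

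**Table 1.** Limiting efficiency of the best table relative to the complete external records.

| Efficiency | Pilot with $\eta=\rho^{-1/2}$ | Constant $\eta$ |
|---|---|---|
| $0$ | $K\ll\rho^{1/2}$ | $K\ll\rho$ |
| $5/6$ | $\rho^{1/2}\ll K\ll\rho$ | $\rho\ll K\ll\rho^2$ |
| $1$ | $K\gg\rho$ | $K\gg\rho^2$ |

## 4 Discussion

The steps have a geometric explanation. The internal sample cannot detect a relative change of $o(n^{-1/2})$ in the covariate law. Such a change can shift a subgroup mean by $N^{-1/2}$ in any direction in which $\mu(X,\beta)$ varies by much more than $\rho^{-1/2}$ over that subgroup. Only the thin directions therefore carry information on the scale of $N$. It takes about $\rho^{r/2}$ subgroups to cover a fixed fraction of the population by sets with $r$ thin directions.

The exponent $r^*$ is the cost of using a single partition. If $p$ separate tables are allowed, each row of $A$ can have its own partition of rank one. The proof of Theorem 1 applies with $e$ defined row by row, so $K\gg\kappa$ subgroups per table then give full efficiency.

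We have assumed that both studies sample the same population. We have not determined the exact risk when $K\asymp\kappa^r$, or the thresholds for a nonlinear link when $\eta\gg\rho^{-1/2}$.

## Appendix

The following conditions are used.

- **C1.** Under all laws considered, $X$ lies in a fixed compact set $\mathcal X$. The function $h^{-1}$ is twice continuously differentiable on $\mathbb R$.
- **C2.** $J$ is positive definite. The functions $|\Sigma(x)^{-1}|$ and $E(|Y|^4\mid X=x)$ are bounded on $\mathcal X$.
- **C3.** For each $M$ there is $C_M$ such that $P_0(Y\in S\mid X=x)\le C_MP_0(Y\in S\mid X=x')$ for all $x,x'\in\mathcal X$ and all Borel $S\subset\{|y|\le M\}$.
- **C4.** $n\to\infty$, $\rho\to\infty$ and $N\eta^2\to\infty$.
- **C5.** Under $P_0$, the vector $\mu(X,\beta_0)$ has a bounded density on $\mathbb R^q$ in Case A, and $X$ has a bounded density on $\mathbb R^{q\times p}$ in Case B.

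Given C1 and C2, Condition C3 holds for normal responses. It also holds for binary or count responses whose joint probabilities are positive and continuous in $x$. Case A allows intercepts and discrete covariates alongside continuous ones.

The constants $c,C>0$ may change from line to line. They do not depend on $n$, the partition or $\epsilon$ unless indicated. A dot denotes differentiation in the parameter. The internal and external empirical means are $\mathbb P_n$ and $\mathbb Q_N$.

*Proof of Theorem 1.* Equation (2) can be written as

$$G(b)=\mathbb Q_NA\{Y-\mu(X,b)\}+(\mathbb Q_N-\mathbb P_n)e(X,b).\tag{3}$$

In Case A, Taylor expansion at $\beta_0$ gives $|e(x,\beta)|\le C(\delta\rho^{-1/2}+\delta\eta+\eta^2)$. In Case B, expanding $\beta$ in the basis $(z_j)$ gives $|e(x,\beta)|\le C\delta\rho^{-1/2}$, since $|z_j^T\beta|\le\eta$ for $j\ge2$. In both cases $|\dot e(x,\beta_0)|\le C\delta$. Either $\mathcal B$ shrinks to a point or $D$ is free of $b$, so

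$$\sup_x|e(x,\beta)|=o(\rho^{-1/2}),\qquad\sup_{x,\,b\in\mathcal B}|\dot e(x,b)|=o(1).$$

Put $Z=\mathbb Q_NA\{Y-\mu(X,\beta)\}$. Fourth-moment bounds for centred means give

$$E_P|Z|^4=O(N^{-2}),\qquad E_P|G(\beta)-Z|^4=o(\rho^{-2}n^{-2})=o(N^{-2}).\tag{4}$$

Also, with a deterministic $o(1)$,

$$\Lambda:=\sup_{b\in\mathcal B}|\dot G(b)+\Gamma_P|\le|\mathbb Q_NAD(X,\beta)-\Gamma_P|+o(1).$$

Thus $E_P\Lambda^4\to0$. Let $\mathcal E$ be the event that $|\Gamma_P^{-1}|\Lambda\le1/2$ and $|\Gamma_P^{-1}G(\beta)|\le N^{-1/8}/2$. Markov's inequality with fourth moments gives $P(\mathcal E^c)=O(N^{-3/2})$.

On $\mathcal E$, the map $b\mapsto b+\Gamma_P^{-1}G(b)$ is $1/2$-Lipschitz on $\mathcal B$. It sends the ball of radius $N^{-1/8}$ about $\beta$ into itself. Hence $G$ has exactly one root in $\mathcal B$, and

$$|\hat\beta-\beta|\le2|\Gamma_P^{-1}G(\beta)|,\qquad|\hat\beta-\beta-\Gamma_P^{-1}G(\beta)|\le C\Lambda|G(\beta)|.$$

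On $\mathcal E^c$, the error $|\hat\beta-\beta|$ is bounded. The result follows from (4) and the Cauchy–Schwarz inequality. $\square$

*Proof of Proposition 1.* For $r\ge1$, the function $f_r$ is concave. It has a maximizer $B_r$, because $\sum_{j\le r}Es_j^2(B)\ge\operatorname{tr}(B^TJB)/q$. The maximizer $B_q=J^{-1}L^T$ is unique.

Suppose that $s_r(B_*)=0$ almost surely. Singular values are Lipschitz, so $\sum_{j\ge r}Es_j^2(B)\le C|B-B_*|^2$. The concave functions $f_{r-1},\dots,f_q$ then have the same value and directional derivatives at $B_*$. Thus $B_*$ maximizes all of them or none.

If $r^*<q$, taking $B_*=B_q$ and $r=r^*+1$ gives $R_{r^*}=R_q$. If $r\le r^*$ and $s_r(B_r)=0$ almost surely, we get $B_r=B_q$, which contradicts the definition of $r^*$. Therefore

$$d_r:=Es_r^2(B_r)>0,\qquad R_{r-1}\ge f_{r-1}(B_r)=R_r+d_r\qquad(1\le r\le r^*).\tag{5}$$

Now let $\mathcal J$ be the bounded set of all $J(U)$ with $U$ finite-valued, including singular ones. Lyapunov's theorem says that an atomless finite-dimensional vector measure has convex range. Since $X$ is atomless, we can splice two choices of $U$ to obtain any convex combination of their matrices. So $\mathcal J$ is convex. It contains a positive definite matrix $M_0$, obtained by averaging $q$ constant choices of $U$ whose first columns are the coordinate vectors.

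We have $\operatorname{tr}\{B^TJ(U)B\}=E|\Pi\Sigma^{-1/2}D_0B|^2$, where $\Pi$ projects onto the column space of $\Sigma^{1/2}U$. By the principle of Fan (1949), the pointwise maximum over $U$ is $\sum_{j\le r}s_j^2(B)$. Choosing $U$ from a fine finite net approximates this maximum uniformly. The minimax theorem for a continuous concave–convex function with one compact domain (Sion, 1958) gives

$$R_r=\min_{M\in\overline{\mathcal J}}\ \sup_B\{2\operatorname{tr}(LB)-\operatorname{tr}(B^TMB)\}.$$

For positive definite $M$, the inner supremum is $\operatorname{tr}(LM^{-1}L^T)$. If $M_*$ is a minimizer, then $(1-\lambda)M_*+\lambda M_0$ is positive definite and has value at most $R_r/(1-\lambda)$. Approximate it by elements of $\mathcal J$ and let $\lambda\downarrow0$. $\square$

The lower bounds need three lemmas. In them we assume that $\eta\to0$, that $n$ is large and that $|b-\beta_0|\le\eta/2$. Subgroups of probability zero are ignored. Put $p_k=P_0(X\in\Omega_k)$, $E_k=E(\,\cdot\mid X\in\Omega_k)$, $\Sigma_k=E_k\Sigma(X)$ and $\bar D_k=E_kD(X,b)$. The $j$th width of a subgroup is

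$$w_{kj}(b)=\min_UE_k\big|U^T\{\mu(X,b)-E_k\mu(X,b)\}\big|,$$

where $U$ ranges over $q\times j$ matrices with orthonormal columns. It is continuous in $b$, and positive by C5.

**Lemma 1.** *For $0\le r<q$ there is a $q\times r$ matrix $U_k$ with orthonormal columns that has the following property. For every $q\times p$ matrix $H$ with $U_k^TH=0$, some $g:\Omega_k\to\mathbb R^p$ satisfies*

$$E_kg=0,\qquad E_k\{\mu(X,b)g^T\}=H,\qquad\sup|g|\le C|H|/w_{k,r+1}(b).$$

*For $r=0$ there is no restriction on $H$.*

*Proof.* We use the maximal determinant argument behind Auerbach's lemma. Let $V=\mu(X,b)-E_k\mu(X,b)$. The set $\mathcal Z=\{E_k(V\zeta):\ \zeta:\Omega_k\to[-1,1]\}$ is bounded and spans $\mathbb R^q$. Choose $\xi:\Omega_k\to[-1,1]^q$ so that $T=E_k(V\xi^T)$ has at least half the supremal absolute determinant.

By Cramer's rule, each point of $\mathcal Z$ equals $Ta$ with $\max_j|a_j|\le2$. Hence, for every $u$,

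$$E_k|u^TV|=\sup_{z\in\mathcal Z}u^Tz\le2q^{1/2}|T^Tu|.$$

Let $\tau_1\le\dots\le\tau_q$ be the singular values of $T$, with left singular vectors $u_j$. Summing over $u_1,\dots,u_{r+1}$ gives $w_{k,r+1}(b)\le2q^{3/2}\tau_{r+1}$. Take $U_k=(u_1,\dots,u_r)$ and $g=(T^{-1}H)^T(\xi-E_k\xi)$, and note that $|T^{-1}H|\le|H|/\tau_{r+1}$. $\square$

Let $\nu_j(a,b)=\sum_kp_k1\{w_{kj}(b)\le a\rho^{-1/2}\}$ be the mass of the subgroups with $j$ thin directions. Let $\operatorname{ave}_b$ mean evaluation at $\beta_0$ in Case A, and the uniform average over $|b-\beta_0|\le\eta/2$ in Case B.

**Lemma 2.** *For these $b$ and $1\le j\le q$, we have $p_k\le Cw_{kj}(b)^j$. For all $a>0$ and $0<\sigma\le1$,*

$$\operatorname{ave}_b\nu_j(a,b)\le\sigma+C\sigma^{-jp}(a^j+a^{jp})K\kappa^{-j}.\tag{6}$$

*Proof.* For the minimizing $U$, Markov's inequality puts $U^T\mu(X,b)$ in a ball of radius $2w_{kj}(b)$ on at least half the mass of $\Omega_k$. By C1 and C5, this vector has a uniformly bounded density. This proves the first claim. It also proves (6) in Case A, and in Case B when $\eta\rho^{1/2}\le1$.

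In the remaining case, put $\theta=a\rho^{-1/2}$ and $\sigma_k=\operatorname{ave}_b1\{w_{kj}(b)\le\theta\}$. Suppose that $\sigma_k\ge\sigma$. The points within distance $d$ of a hyperplane fill at most a fraction $Cd/\eta$ of the ball. We can therefore choose $b_1,\dots,b_p$ successively, with $w_{kj}(b_i)\le\theta$, so that the distances $l_i$ from $b_i$ to the span of its predecessors satisfy

$$l_1\ge|\beta_0|/2,\qquad l_i\ge c\sigma\eta\quad(i\ge2).$$

Let $U_i$ attain $w_{kj}(b_i)$. On at least half the mass of $\Omega_k$, all the inequalities $|U_i^T(X-E_kX)b_i|\le2p\theta$ hold.

Let $z_1,\dots,z_p$ be the Gram–Schmidt basis of $b_1,\dots,b_p$. Given $xz_1,\dots,xz_{i-1}$, the $i$th inequality confines $U_i^Txz_i$ to a ball of radius $2p\theta/l_i$. The map $x\mapsto(xz_1,\dots,xz_p)$ is an isometry, so Fubini's theorem, C1 and C5 give

$$p_k\le C\prod_{i=1}^p(\theta/l_i)^j\le C\sigma^{-jp}a^{jp}\kappa^{-j}.$$

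The left side of (6) equals $\sum_kp_k\sigma_k$, and the terms with $\sigma_k<\sigma$ contribute at most $\sigma$. $\square$

**Lemma 3.** *For $0<\epsilon\le1/2$ there is $c_\epsilon>0$ such that the following holds for all large $n$ and every partition. Let $0<t\le\eta/2$. Let $g:\mathcal X\to\mathbb R^p$ satisfy $E_kg=0$ for all $k$ and $t\sup|g|\le c_\epsilon$. Put $\Delta_k=\bar D_k+E_k\{\mu(X,b)g^T\}$ and*

$$\mathcal I=(1+C\epsilon)N\sum_kp_k\Delta_k^T\Sigma_k^{-1}\Delta_k+C\Big\{\Big(n+\frac{Nt^2}{\epsilon}\Big)(1+E|g|^2)+\frac1{t^2}\Big\}I_p .$$

*Every estimator based on the internal sample and the labelled external responses has maximal risk at least $\operatorname{tr}(L\mathcal I^{-1}L^T)$ over $\mathcal F(\eta,\epsilon)$.*

*Proof.* We construct a submodel in which the labelled responses depend on $\beta$ only through the subgroup means.

Let $Q_k$ be the law of $Y$ given $X\in\Omega_k$. Let $\pi_k$ be $Q_k$ conditioned on $|y|\le M$, with mean $y_k$ and covariance $S_k$. By C2, as $M\to\infty$, we have $Q_k(|y|\le M)\to1$ and $S_k-\operatorname{Var}(Y\mid X\in\Omega_k)\to0$, uniformly over all subgroups. Also $\operatorname{Var}(Y\mid X\in\Omega_k)\ge\Sigma_k\ge cI_q$. We can thus choose $M=M(\epsilon)$ so that

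$$Q_k(|y|\le M)\ge\tfrac12,\qquad S_k^{-1}/Q_k(|y|\le M)\le(1+\epsilon)\Sigma_k^{-1}.\tag{7}$$

The vector measure $\omega_k(dy)=S_k^{-1}(y-y_k)\pi_k(dy)$ has total mass zero and satisfies $\int y\,\omega_k(dy)^T=I_q$. By C3, its density relative to $P_0(dy\mid x)$ is bounded by a constant $C_\epsilon$.

Let $\pi_0,y_0,\omega_0$ be the same objects for the whole set $\mathcal X$ and $M=M(1/2)$. The densities of $\pi_0$ and $\omega_0$ relative to $P_0(dy\mid x)$ are bounded independently of $\epsilon$.

For $|\beta-b|\le t$, define

$$\alpha(x)=(\beta-b)^Tg(x),\qquad\gamma(x)=\{1+\alpha(x)\}\mu(x,\beta)-\mu(x,\beta_0)-\alpha(x)y_0,$$

and $\gamma_k=E_k\gamma$. With $F$ the law of $X$ under $P_0$, set, for $x\in\Omega_k$,

$$P_\beta'(dx,dy)=P_0(dx,dy)+F(dx)\big[\alpha(x)\pi_0(dy)+\{\gamma(x)-\gamma_k\}^T\omega_0(dy)+\gamma_k^T\omega_k(dy)\big].\tag{8}$$

The covariate marginal of (8) is $(1+\alpha)F$, which has mass one. Integrating $y$ against (8) gives $(1+\alpha)\mu(x,\beta)F(dx)$. Moreover,

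$$|dP'_\beta/dP_0-1|\le C_\epsilon(\eta+t\sup|g|)\le\epsilon$$

for small $c_\epsilon\le1$ and large $n$. Hence $(P'_\beta,\beta)\in\mathcal F(\eta,\epsilon)$.

Integration over $\Omega_k$ removes the first two terms in the brackets of (8). A labelled response therefore has law $p_k\{Q_k(dy)+\gamma_k^T\omega_k(dy)\}$. By (7), its Fisher information is at most

$$\frac{1+\epsilon}{1-\epsilon}\,W,\qquad W=\sum_kp_k\dot\gamma_k^T\Sigma_k^{-1}\dot\gamma_k .$$

Next, $\dot\gamma=(1+\alpha)D(x,\beta)+\{\mu(x,\beta)-y_0\}g^T$, so $|\dot\gamma|\le C(1+|g|)$. By (8), one internal observation has information at most $C(1+E|g|^2)I_p+C_\epsilon W$. For large $n$ we have $nC_\epsilon\le\epsilon N$. Finally, $|\dot\gamma_k-\Delta_k|\le Ct(1+E_k|g|)$, which gives

$$W\le(1+\epsilon)\sum_kp_k\Delta_k^T\Sigma_k^{-1}\Delta_k+C\epsilon^{-1}t^2(1+E|g|^2)I_p .$$

Give $\beta$ a product cosine-squared prior on the cube inscribed in $|\beta-b|\le t$. Its information is at most $Ct^{-2}I_p$. The densities in (8) are continuously differentiable in $\beta$, have bounded derivatives and are bounded away from zero.

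The van Trees inequality (Gill and Levit, 1995) therefore applies. It bounds the Bayes risk below by $\operatorname{tr}(L\mathcal I_*^{-1}L^T)$, where $\mathcal I_*$ is the average Fisher information of the data plus that of the prior. We have shown that $\mathcal I_*\le\mathcal I$. $\square$

*Proof of Theorem 2.* For part 1, take a nearly optimal $U$ in Proposition 1 and put $A=D_0^TU(U^T\Sigma U)^{-1}U^T$. Then $E(AD_0)=E(A\Sigma A^T)=J(U)$. Approximate the bounded factor $D_0^TU(U^T\Sigma U)^{-1}$ uniformly by a finite-valued one. This gives an admissible weight of rank at most $r$ whose sandwich variance is arbitrarily close to $J(U)^{-1}$.

Uniformly on $\mathcal F(\eta,\epsilon)$, we have $\Gamma_P=E(AD_0)+O(\epsilon)+o(1)$. Since centring at the conditional mean minimizes the second moment,

$$\operatorname{Var}_P[A\{Y-\mu(X,\beta)\}]\le E_P[A\{Y-\mu(X,\beta_0)\}]^{\otimes2}\le(1+\epsilon)E(A\Sigma A^T),$$

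where $v^{\otimes2}=vv^T$. Theorem 1 now gives $\overline R\le R_r$.

For part 2 we may assume that $\eta\to0$. Indeed, multiplying $\eta$ by a factor that tends to zero slowly enough preserves the hypotheses and cannot increase the risk.

Fix any sequence of partitions and a matrix $B$. Constants may now depend on $B$. By C4, there is $t\le\eta/2$ with $N^{-1/2}\ll t\ll\rho^{-1/2}$. Whenever $E_kg=0$ for all $k$ and $\sup|g|=O(\rho^{1/2})$, Lemma 3 shows that $N$ times the maximal risk is at least

$$2\operatorname{tr}(LB)-N^{-1}\operatorname{tr}(B^T\mathcal IB)\ge2\operatorname{tr}(LB)-(1+C\epsilon)\Phi(g)-C\rho^{-1}E|g|^2-o(1).\tag{9}$$

Here $\Phi(g)=\sum_kp_k|\Sigma_k^{-1/2}\Delta_kB|^2$, which is convex in $g$.

Define $g_{r,a}$ to be zero on the subgroups with $w_{k,r+1}(b)\le a\rho^{-1/2}$. On the others, use Lemma 1 with

$$H=\Sigma_kU_k(U_k^T\Sigma_kU_k)^{-1}U_k^T\bar D_k-\bar D_k,$$

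which satisfies $U_k^TH=0$. Then $\sup|g_{r,a}|\le C\rho^{1/2}/a$. For $r=q$, take $g_{q,a}=0$, $U_k=I_q$ and $\nu_{q+1}=0$.

On each subgroup not counted in $\nu_{r+1}(a,b)$, with $Z$ ranging over $r\times m$ matrices,

$$\begin{aligned}|\Sigma_k^{-1/2}\Delta_kB|^2&=\max_Z\{2\operatorname{tr}(Z^TU_k^T\bar D_kB)-\operatorname{tr}(Z^TU_k^T\Sigma_kU_kZ)\}\\&\le E_k\operatorname{tr}\{B^TD(X,b)^TU_k(U_k^T\Sigma U_k)^{-1}U_k^TD(X,b)B\}.\end{aligned}$$

The inequality comes from moving the maximum inside $E_k$. Fan's principle and $b\to\beta_0$ give

$$\Phi(g_{r,a})\le\sum_{j\le r}Es_j^2(B)+C\nu_{r+1}(a,b)+o(1).\tag{10}$$

If $K/\kappa^{r+1}\to0$, let $a=a_n\to\infty$ and $\sigma\to0$ slowly enough in (6). Then $\operatorname{ave}_b\nu_{r+1}(a,b)\to0$. Choose $b$ at which $\nu_{r+1}$ is at most its average, and put $g=g_{r,a}$ in (9). We obtain $\underline R\ge f_r(B)$ for every $B$. For $r=q$, no condition on $K$ is needed. This proves part 2.

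For part 3, take $B=B_r$ and recall $d_r>0$ from (5). Keep the sequence $a$, which is possible because $K/\kappa^{r+1}\to0$. Since $K=O(\kappa^r)$, inequality (6) makes $\operatorname{ave}_b\nu_r(a',b)$ as small as we wish, by fixing first a small $\sigma$ and then a small $a'>0$. By Markov's inequality there is $b$ at which both $\nu_{r+1}(a,b)$ and $\nu_r(a',b)$ are at most three times their averages. With $a'$ small enough, (10) then gives

$$\Phi(g_{r,a})\le\sum_{j\le r}Es_j^2(B_r)+o(1),\qquad\Phi(g_{r-1,a'})\le\sum_{j\le r}Es_j^2(B_r)-\frac{d_r}2+o(1).$$

Insert $g=(1-\lambda)g_{r,a}+\lambda g_{r-1,a'}$ in (9). By convexity of $\Phi$,

$$\underline R\ge R_r+\lambda d_r/2-C\lambda^2/a'^2 .$$

The right side exceeds $R_r$ for small $\lambda>0$. $\square$

*Proof of Theorem 3.* For the lower bounds, use Lemma 3 with $b=\beta_0$. Constants in these bounds may depend on $\epsilon$. Each $g$ below satisfies $\sup|g|\le C\rho^{1/2}$. We may therefore take $t=c\eta$, and then $Nt^2\le Cn$.

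Suppose that $K>p$. On the subgroups with $w_{k1}\le\rho^{-1/2}$, put $g=0$. Their total mass is at most $CK\rho^{-1/2}$ by Lemma 2. On each other subgroup, apply Lemma 1 with $r=0$ and $H=-\bar D_k$. There $\Delta_k=0$ and

$$p_kE_k|g|^2\le Cp_k/w_{k1}^2\le C\rho^{1/2}.$$

Thus $\mathcal I\le C\{K(nN)^{1/2}+\eta^{-2}\}I_p$, which gives the lower bound.

Suppose that $K\le p$. The largest subgroup has $w_{k1}\ge c$, so a bounded $g$ gives $\Delta_k=0$ there. For each of the others, take the vector $U_k$ from Lemma 1 with $r=1$, or $U_k=1$ if $q=1$. There are at most $p-1$ of them, so some unit vector $z$ satisfies all the equations $U_k^T\bar D_kz=0$. Define $g$ on these subgroups as follows.

- If $q=1$, put $g=0$. Then $\Delta_kz=0$.
- If $q\ge2$ and $w_{k2}>\rho^{-1/2}$, use Lemma 1 with $H=-\bar D_kzz^T$. Then $\Delta_kz=0$ and $p_kE_k|g|^2\le Cp_k/w_{k2}^2\le C$.
- Otherwise put $g=0$. Then $Np_k\le Cn$.

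It follows that $z^T\mathcal Iz\le C(n+\eta^{-2})$. The lower bound follows from $\operatorname{tr}\mathcal I^{-1}\ge1/(z^T\mathcal Iz)$.

For the upper bounds, the estimator $\beta_0$ has risk at most $\eta^2$. Let $K>p$ and $\chi=K\rho^{-1/2}$. By Proposition 1 with $r=1$, there is a finite-valued unit vector $u(x)$ for which $E(D_0^Tuu^TD_0)$ is positive definite. Divide $\mathcal X$ according to the value of $u$, the interval of length $\rho^{-1/2}$ containing $u^T\mu(x,\beta_0)$, and the cube of small fixed side containing $D_0^Tu$.

There are at most $C\rho^{1/2}$ pieces, each of mass at most $C\rho^{-1/2}$. The vectors $v_k=E_k(D_0^Tu)$ are bounded and satisfy $\sum_kp_kv_kv_k^T\ge cI_p$. Hence, for each unit vector $z$, at least $c\rho^{1/2}$ pieces satisfy $p_k(z^Tv_k)^2\ge c\rho^{-1/2}$.

Form a batch of $p$ unused pieces by applying this fact repeatedly, with $z$ orthogonal to the $v_k$ already in the batch. The vectors $(\rho^{1/2}p_k)^{1/2}v_k$ of a batch have bounded lengths and a determinant bounded away from zero. The batch therefore contributes at least $c\rho^{-1/2}I_p$ to $\sum p_kv_kv_k^T$. Since $p<K\le\rho^{1/2}$, we can form at least $cK$ disjoint batches using at most $K-1$ pieces.

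Set $A=v_ku^T$ on the selected pieces. Merge the others into one subgroup, on which $A=0$. Then

$$\Gamma_0:=E(AD_0)\ge c\chi I_p,\qquad P_0(A\ne0)\le C\chi,\qquad|e(x,\beta)|\le C\rho^{-1/2}1\{A(x)\neq0\}.$$

By (3) and C2, $E_P|G(\beta)|^2\le C\chi/N$ on $\mathcal F(\eta,\epsilon)$. Moreover,

$$\sup_{|b-\beta_0|\le\eta}|\dot G(b)+\Gamma_0|\le C\epsilon\chi+|\dot G(\beta_0)-E_P\dot G(\beta_0)|+C\eta(\mathbb P_n+\mathbb Q_N)1\{A\ne0\}.$$

The empirical means on the right have variances $O(\chi/n)$. For small $\epsilon$ and large $n$, Chebyshev's inequality shows that the left side is at most half the least eigenvalue of $\Gamma_0$, except on an event of probability at most $C/(n\chi)$.

Let $\tilde\beta$ minimize $|G|$ over $|b-\beta_0|\le\eta$. Outside the exceptional event,

$$c\chi|\tilde\beta-\beta|\le|G(\tilde\beta)-G(\beta)|\le2|G(\beta)|.$$

On that event the error is at most $2\eta$. Since $\eta^2=O(n/N)$,

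$$E_P|\tilde\beta-\beta|^2\le\frac C{N\chi}+\frac{C\eta^2}{n\chi}\le\frac C{K(nN)^{1/2}}.$$

For $K\le p$, the same argument with $G(b)=\mathbb P_nD_0^T\{Y-\mu(X,b)\}$ and $\Gamma_0=E(D_0^TD_0)$ gives risk at most $C/n$. $\square$
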